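\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\rmd{\mathrm{d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\D{\mathsf{D}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\Law{\mathrm{Law}}

\title{Sharp query complexity for weakly perturbed Gaussian measures and a harmonic Langevin splitting with graded steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the standard Gaussian measure on $\R^d$, perturbed by a convex potential with $L$-Lipschitz gradient and minimum at the origin, where $L\le1/2$. A kinetic Langevin sampler that integrates the Gaussian part exactly is known to have Wasserstein bias at most proportional to $L\sqrt d$. We show that in high dimension no sampler improves the linear dependence on $L$, and we determine the best coefficient up to factors polynomial in the cost. Every adaptive randomized sampler with $N$ evaluations of the potential and its gradient has worst-case error at least $N^{-C}e^{-\pi\sqrt{3N}}L\sqrt d$, whenever this quantity is at least one. The harmonic splitting with $N$ graded steps has error at most $N^{C}e^{-\pi\sqrt{3N}}L\sqrt d+21L^2\sqrt d$. For $L=d^{-\alpha}$ with $1/4<\alpha<1/2$ and fixed accuracy, the query complexity is asymptotic to $\frac{(1-2\alpha)^2}{12\pi^2}\log^2d$ in $L^2$-Wasserstein distance and to $\frac{(1-2\alpha)^2}{8\pi^2}\log^2d$ in total variation.
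\end{abstract}

\section{Introduction}

This paper asks how much a sampler can gain from treating the Gaussian part of a target exactly. Our starting point is the kinetic Langevin dynamics
\begin{align}\label{eq:LD}
\begin{cases}
\rmd X_t=V_t\,\rmd t,\\
\rmd V_t=(-\nabla U(X_t)-\gamma V_t)\,\rmd t+\sqrt{2\gamma}\,\rmd B_t,
\end{cases}
\qquad U(x)=\frac12x^TKx+G(x),
\end{align}
whose position in equilibrium has density proportional to $e^{-U}$ on $\R^d$. The matrix $K$ is known and has smallest eigenvalue $\kappa>0$. The function $G$ is convex, has an $L_G$-Lipschitz gradient, and can only be evaluated pointwise. We write $L=L_G/\kappa$.

Schuh \cite{Sc2026} splits \eqref{eq:LD} into the exact harmonic Langevin flow $\mathcal G$ and a kick $\mathcal P$ by $-\nabla G$. The resulting samplers are exact for $G=0$, and the error analysis reflects this. For $K=I_d$, $L\le1$, friction of order one and step size $h$, the bias of the first-order scheme is $\mathcal O(hL\sqrt d)$ for centred targets with $\nabla G(0)=0$. Up to a logarithm, $\mathcal O(1+L\sqrt d/\varepsilon)$ gradient evaluations then give accuracy $\varepsilon$. The bound for the second-order scheme consists of $h^2L\sqrt d$ and a term involving third derivatives.

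Two improvements are conceivable: a higher power of $L$, and a coefficient that decays faster in the number $N$ of evaluations. If $G(x)=x^TAx/2$, both are possible. Applying the Taylor polynomial of degree $N$ of $(I_d+A)^{-1/2}$ to a Gaussian vector gives the error $L^{N+1}\sqrt d$. We show that for general $G$ the first improvement is impossible, and we find the limit of the second.

\paragraph{Overview of the literature}
Lower bounds for particular Langevin discretizations, in several cases with matching upper bounds, can be found in \cite{Bo2026,ChChLuZh2026,PeWh2026}. For arbitrary samplers, Chewi et al.\ \cite{ChDiLiLuNa2023} used Gaussian targets to prove that $\Omega(\log d)$ queries are needed at a fixed condition number. At condition number two, $d^{o(1)}$ queries suffice \cite{Op2026}, and Zhou and Suzuki \cite{ZhSu2026} showed that $\exp(\Omega(\log^{1/3}d))$ are necessary. Upper and lower bounds of the form $\exp((\log d)^{1/2+o(1)})$ are given in \cite{Se2026}. These are the closest results to ours. They keep the condition number fixed, whereas here it is $1+L$ and tends to one. For $L=d^{-\alpha}$, Gaussian targets need only a bounded number of queries, and we know of no earlier lower bound that grows with $d$.

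For perturbed Hamiltonian systems, McLachlan \cite{Mc1995} and Laskar and Robutel \cite{LaRo2001} observed that the error of a splitting method is, to first order in the perturbation, a quadrature error. Our scheme applies this principle to the law of the output. Root-exponential rates are classical for quadrature in Hardy spaces \cite{An1980,Ne1979} and for the approximation of $1/x$ by exponential sums \cite{BrHa2005}. The quadrature estimates in our appendices adapt Newman's use of Blaschke products \cite{Ne1979}, Ganelius' choice of their zeros \cite{Ga1979} and rational Gauss rules \cite{Gau1993}. What is new is that the same quadrature problem governs every sampler.

For the reduction we use a spherical spin glass at high temperature, Gaussian conditioning as in \cite{Bol2014,CeMoWu2020}, and the comparison with a planted model that is familiar from spin glass sampling \cite{ElMoSe2022}. The upper bounds use the principle that a centred perturbation of a Gaussian vector changes its law only to second order; see \cite{ChChLuZh2026,PaWh2026} and the references there.

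\paragraph{Main contribution}
We take $K=I_d$ and $\nabla G(0)=0$ and prove three results.
\begin{itemize}
\item For $L\le1$, every sampler with $N$ value and gradient queries has worst-case Wasserstein error at least $N^{-C}e^{-\pi\sqrt{3N}}L\sqrt d$, provided this number is at least one (Theorem~\ref{thm:lower}). The hard potentials satisfy all hypotheses on the potential made in \cite{Sc2026}, including the bound on third derivatives.
\item For $L\le1/2$, the steps $\mathcal P$ and $\mathcal G$, used $N$ times with graded step sizes, give the error $N^Ce^{-\pi\sqrt{3N}}L\sqrt d+21L^2\sqrt d$ (Theorem~\ref{thm:upper}). Thus, in high dimension and to first order in $L$, this splitting is optimal among all samplers up to a power of $N$.
\item For $L=d^{-\alpha}$ with $1/4<\alpha<1/2$, we determine the query complexity at fixed accuracy including its leading constant (Theorem~\ref{thm:complex}). It is of order $\log^2d$, and total variation requires asymptotically $3/2$ times as many queries as the Wasserstein distance.
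\end{itemize}

\paragraph{Outline of the paper}
Section~\ref{sec:frame} describes the query model and the graded scheme. The lower bounds are stated in Section~\ref{sec:lower}, and the upper bounds and the complexity in Section~\ref{sec:compl}. Section~\ref{sec:proofs} contains the proofs, apart from two quadrature estimates that are proved in the appendices.

\section{Framework and the graded splitting scheme}\label{sec:frame}

The letters $C$ and $c$ denote positive universal constants that may change between occurrences. Since $N\ge2$ in all estimates, constants can be absorbed into $N^C$. We write $\W_p$ for the Euclidean $L^p$-Wasserstein distance, $\TV(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$, and $\|Y\|_2=\E[|Y|^2]^{1/2}$. Inside $\W_p$, a random variable stands for its law.

\subsection{Assumptions on the potential and on the sampler}

\begin{assumption}\label{ass:U}
The potential is $U(x)=|x|^2/2+G(x)$, where $G$ is convex and differentiable, $\nabla G$ is $L$-Lipschitz, and $\nabla G(0)=0$.
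\end{assumption}

Let $\mathcal U(L,d)$ be the set of these functions $G$, and let $\mu_G\propto e^{-U}$. The substitution $x\mapsto K^{1/2}x$ brings a general matrix $K$ to this form with $L=L_G/\kappa$. Hence our upper bounds hold for every $K$, and our lower bounds for $K=\kappa I_d$, with $\sqrt\kappa\,\W_p$ in place of $\W_p$.

An \emph{$N$-query sampler} chooses points $x_1,\dots,x_N\in\R^d$ one after another and receives $(G(x_t),\nabla G(x_t))$ after each choice. It then returns a point $X\in\R^d$. The queries and the output are arbitrary measurable functions of the previous answers and of a random seed. They may depend on $L$ and $d$. We denote the law of $X$ by $\nu_G$.

\subsection{The splitting scheme}

A \emph{rule on $[0,a]$}, where $0<a\le1$, consists of nodes $0<u_1<\dots<u_N<a$ and weights $w_i>0$ with $\sum_iw_i=a$. Its \emph{defect} is
\begin{align}\label{eq:defect}
\eta=\sup_{n\ge1}\frac1{\sqrt n}\Big|\int_0^au^n\,\rmd u-\sum_{i=1}^Nw_iu_i^n\Big|.
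\end{align}

\begin{proposition}[Graded quadrature rules]\label{prop:rule}
\begin{enumerate}
\item[(i)] For every $N\ge2$ there is a rule on $[0,1]$ with $N$ nodes and $\eta\le N^Ce^{-\pi\sqrt{3N}}$.
\item[(ii)] For $\ell>0$ and $\lambda\ge2$ there is a rule on $[0,\tanh(\ell/2)]$ with at most $\lambda(\ell+2\log\lambda)/\pi^2+2$ nodes and $\eta\le\lambda^Ce^{-\lambda}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rule}, where both are constructed as Gauss rules for explicit weights.
\end{proof}

We fix the friction $\gamma=1$. As in \cite{Sc2026}, let $\mathcal P(x,v,b)=(x,v-b\nabla G(x))$. Let $\mathcal G(x,v,h)$ be the solution at time $h$ of \eqref{eq:LD} with $K=I_d$ and $G=0$, started at $(x,v)$ and driven by fresh noise. Its position component is $\mathsf c(h)x+\mathsf s(h)v$ plus a centred Gaussian vector, where
\begin{align*}
\mathsf c(t)=e^{-t/2}\Big(\cos\frac{\sqrt3t}2+\frac1{\sqrt3}\sin\frac{\sqrt3t}2\Big),\qquad
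\mathsf s(t)=-\mathsf c'(t)=\frac2{\sqrt3}e^{-t/2}\sin\frac{\sqrt3t}2 .
\end{align*}
The function $\mathsf c$ decreases from $1$ to $0$ on $[0,t_*]$, where $t_*=4\pi/(3\sqrt3)$. Given the rule of Proposition~\ref{prop:rule}(i), define $t_*>\tau_1>\dots>\tau_N>\tau_{N+1}=0$ and positive step sizes by
\begin{align*}
\mathsf c(\tau_i)=u_i,\qquad h_i=\tau_i-\tau_{i+1},\qquad b_i=w_i/\mathsf s(\tau_i),\qquad i=1,\dots,N.
\end{align*}
The \emph{graded splitting} is
\begin{align}\label{eq:scheme}
(\mathbf X_0,\mathbf V_0)\sim\mathcal N(0,I_{2d}),\qquad
(\mathbf X_i,\mathbf V_i)=\mathcal G\big(\mathcal P(\mathbf X_{i-1},\mathbf V_{i-1},b_i),h_i\big),
\end{align}
with output $\mathbf X_N$. It uses $N$ gradients and no function values. The step sizes depend only on $N$.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}[Lower bound for arbitrary samplers]\label{thm:lower}
There is a universal constant $C$ such that the following holds for all $N\ge2$, $d\ge1$, $0<L\le1$ and every $N$-query sampler.
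\begin{enumerate}
\item[(i)] If $L\sqrt d\ge N^Ce^{\pi\sqrt{3N}}$, there is $G\in\mathcal U(L,d)$ with
\[
\W_2(\nu_G,\mu_G)\ge\W_1(\nu_G,\mu_G)\ge N^{-C}e^{-\pi\sqrt{3N}}L\sqrt d .
\]
\item[(ii)] If $L\sqrt d\ge N^Ce^{\pi\sqrt{2N}}$, there is $G\in\mathcal U(L,d)$ with $\TV(\nu_G,\mu_G)\ge1-1/N$.
\end{enumerate}
In both cases $G$ can be chosen even and smooth, with $|\nabla^3G(x)[v,w]|\le L|v||w|$ for all $x,v,w$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_lower}.
\end{proof}

\begin{remark}
Fix $N$ and let first $d\to\infty$ and then $L\to0$. Part (i) shows that no $N$-query sampler has an error bound $o(L)\sqrt d$ that is uniform in the dimension. This covers higher-order compositions, random step sizes and Metropolis corrections, for any initialization within the query budget. Since $G$ is even, $\mu_G$ is centred, as is assumed in \cite[Section~4]{Sc2026}.
\end{remark}

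\section{Complexity analysis}\label{sec:compl}

\begin{theorem}[Accuracy of the graded splitting]\label{thm:upper}
Let Assumption~\ref{ass:U} hold with $L\le1/2$, and let $N\ge2$. Then the output of \eqref{eq:scheme} satisfies
\[
\W_2(\mathbf X_N,\mu_G)\le N^Ce^{-\pi\sqrt{3N}}L\sqrt d+21L^2\sqrt d .
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_upper}.
\end{proof}

If $L\le e^{-\pi\sqrt{3N}}$ and Theorem~\ref{thm:lower}(i) applies, the two bounds differ by at most a power of $N$. In total variation we use a different sampler, which applies a quadrature rule on each of a sequence of length scales.

\begin{theorem}[Accuracy in total variation]\label{thm:tv}
Let $L\le1/2$ and $\Lambda=\log(L\sqrt d)\ge2$. There is a sampler with at most $\Lambda^2/(2\pi^2)+C\Lambda^{3/2}\log\Lambda$ gradient queries such that, for all $G\in\mathcal U(L,d)$,
\[
\TV(\nu_G,\mu_G)\le Ce^{-\sqrt\Lambda}+Ce^{\sqrt\Lambda/2}L^2\sqrt d .
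\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_upper}.
\end{proof}

Let $N_{\W}(\varepsilon,L,d)$ be the least $N$ for which some $N$-query sampler satisfies $\W_2(\nu_G,\mu_G)\le\varepsilon$ for all $G\in\mathcal U(L,d)$. Define $N_{\TV}(\varepsilon,L,d)$ in the same way.

\begin{theorem}[Query complexity]\label{thm:complex}
\begin{enumerate}
\item[(i)] Let $L\le1/2$, $\varepsilon\ge\max(1,42L^2\sqrt d)$ and $\Lambda=\log(L\sqrt d/\varepsilon)\ge2$. Then
\[
\Big|N_{\W}(\varepsilon,L,d)-\frac{\Lambda^2}{3\pi^2}\Big|\le C\Lambda\log\Lambda .
\]
\item[(ii)] For fixed $\varepsilon\in(0,1)$ and $\alpha\in(1/4,1/2)$,
\[
\lim_{d\to\infty}\frac{N_{\W}(\varepsilon,d^{-\alpha},d)}{\log^2d}=\frac{(1-2\alpha)^2}{12\pi^2},\qquad
\lim_{d\to\infty}\frac{N_{\TV}(\varepsilon,d^{-\alpha},d)}{\log^2d}=\frac{(1-2\alpha)^2}{8\pi^2}.
\]
For $\alpha\in(0,1/4]$, the right-hand sides are lower bounds for the lower limits.
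\end{enumerate}
The upper bounds on $N_{\W}$ are attained by the graded splitting.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof_upper}.
\end{proof}

\begin{remark}[Comparison with constant step size]
For $L=d^{-\alpha}$ and fixed accuracy, the first-order bound of \cite{Sc2026} gives $d^{1/2-\alpha}$ gradient evaluations, up to a logarithm. For $1/4<\alpha<1/2$, grading the same two steps reduces this to order $\log^2d$. For $\alpha>1/2$ and large $d$ no query is needed, because $\mathcal N(0,I_d)$ is within $L\sqrt d$ of $\mu_G$ in both distances by \eqref{eq:LSI} below.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the lower bounds}\label{sec:proof_lower}

The hard potential is built from independent random homogeneous polynomials of many degrees $p$. Under the target, each of them has a known nonzero typical value. We show that a sampler can reproduce these values only by approximating $1/p$ with a sum of $N$ exponentials in $p$. The next lemma limits the quality of such approximations.

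Put $\theta=3/2$ for part (i) of Theorem~\ref{thm:lower} and $\theta=1$ for part (ii). Let $T=\pi\sqrt{2N/\theta}$, so that $\theta T=\pi\sqrt{2\theta N}$. We consider functions of the form
\begin{align}\label{eq:F}
F(\lambda)=1-\lambda\sum_{t=1}^Nc_te^{-r_t\lambda},\qquad c_t\in\R,\quad r_t\ge0 .
\end{align}

\begin{lemma}[Test degrees]\label{lem:degrees}
There is a set $\D$ of positive even integers with $|\D|\le N^C$ and $\max\D\le N^Ce^T$ such that every function \eqref{eq:F} satisfies
\[
\max_{p\in\D}p^{-\theta}|F(p)|\ge N^{-C}e^{-\theta T}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:degrees}.
\end{proof}

Let $g=(g_p)_{p\in\D}$ be a standard Gaussian vector in the finite-dimensional space $\mathcal H=\bigoplus_{p\in\D}(\R^d)^{\otimes p}$, independent of the seed. For a number $\beta>0$ to be chosen, set
\[
H_p(\sigma)=\langle g_p,\sigma^{\otimes p}\rangle,\qquad \beta_p=\beta/p,\qquad H=\sum_{p\in\D}\beta_pH_p .
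\]
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. Define
\begin{align}\label{eq:Gg}
f_p(x)=\chi\Big(\frac{|x|}{\sqrt d}\Big)H_p\Big(\frac x{|x|}\Big),\qquad
G_g(x)=\frac L4|x|^2+\sum_{p\in\D}\beta_pf_p(x).
\end{align}
Here and below, $x/|x|$ means a fixed unit vector if $x=0$. The function $G_g$ is smooth and even.

\begin{lemma}[Derivative bounds]\label{lem:deriv}
For $p\in\D$ and $m=0,1,2,3$, the operator norms satisfy
\[
\E\sup_x\|\nabla^mf_p(x)\|\le C(p/d)^{m/2}\sqrt{d\log p}.
\]
\end{lemma}

\begin{proof}
The field $\hat H(x)=H_p(x/|x|)$ has covariance $\varrho(x,y)^p$, where $\varrho(x,y)=\langle x,y\rangle/(|x||y|)$. On the diagonal, $\varrho=1$ and its first derivatives vanish. In the chain rule for a derivative of order $2m$ of $\varrho^p$, only terms with at most $m$ differentiated factors therefore remain. Hence, for unit vectors $x,v_1,\dots,v_m$ and $m\le4$,
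\[
\mathrm{Var}\big(\nabla^m\hat H(x)[v_1,\dots,v_m]\big)\le Cp^m .
\]
For $m\le3$, the Gaussian process $p^{-m/2}\nabla^m\hat H(x)[v_1,\dots,v_m]$ on $(S^{d-1})^{m+1}$ thus has bounded variance and is $C\sqrt p$-Lipschitz in $L^2$. Its covering numbers at scale $\delta\le1$ are at most $(C\sqrt p/\delta)^{4d}$. By Dudley's entropy bound, the supremum of its absolute value has expectation at most $C\sqrt{d\log p}$. The claim follows from the homogeneity of $\hat H$ and the product rule.
\end{proof}

\begin{lemma}[Structure of the output]\label{lem:output}
Let $X$ be the output of an $N$-query sampler run on $G_g$. There are a random function $F$ of the form \eqref{eq:F} and a random vector $\zeta\in\R^{\D}$ such that
\[
f_p(X)+\beta_p=\beta_pF(p)+\zeta_p\quad\text{for all }p\in\D,\qquad \E|\zeta|^2\le2N^2+|\D| .
\]
\end{lemma}

\begin{proof}
Let $\Phi(\sigma)=(\beta_p\sigma^{\otimes p})_{p\in\D}\in\mathcal H$, and let $\partial_w\Phi$ be its derivative in the direction $w\in\R^d$. Put $\sigma_t=x_t/|x_t|$. Given $x_t$, the answer to the $t$-th query is determined by
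\begin{align}\label{eq:answers}
H(\sigma_t)=\langle g,\Phi(\sigma_t)\rangle\qquad\text{and}\qquad
\partial_wH(\sigma_t)=\langle g,\partial_w\Phi(\sigma_t)\rangle,\quad w\in\R^d .
\end{align}
Let $\mathcal F_t$ be generated by the seed and the quantities \eqref{eq:answers} up to time $t$. Let $\mathcal J_t$ be the span of $\Phi(\sigma_i)$ and $\partial_w\Phi(\sigma_i)$ for $i\le t$ and $w\in\R^d$, and let $\Pi_t$ be the orthogonal projection onto it. The space $\mathcal J_t$ is $\mathcal F_{t-1}$-measurable.

Given $\mathcal F_t$, the vector $\Pi_tg$ is known and $g-\Pi_tg$ is standard Gaussian on $\mathcal J_t^\perp$. This follows by induction. Indeed, given $\mathcal F_{t-1}$, observing \eqref{eq:answers} is the same as observing the projection of $g$ onto $\mathcal J_t\ominus\mathcal J_{t-1}$, which is independent of the projection onto $\mathcal J_t^\perp$.

We now separate the contribution of the function values. Let $E_t=\mathrm{span}(\sigma_1,\dots,\sigma_t)$, and for $s\le t$ put
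\begin{align*}
\mathcal A_s^t&=\mathrm{span}\{\Phi(\sigma_i),\ \partial_w\Phi(\sigma_i):i\le s,\ w\in E_t\},\\
\mathcal B_s^t&=\mathrm{span}\{\partial_w\Phi(\sigma_i):i\le s,\ w\perp E_t\}.
\end{align*}
The first space lies in $\bigoplus_pE_t^{\otimes p}$, the second is orthogonal to this sum, and $\mathcal J_s=\mathcal A_s^t\oplus\mathcal B_s^t$. Consequently,
\[
\mathcal J_t\ominus\mathcal J_{t-1}=(\mathcal A_t^t\ominus\mathcal A_{t-1}^t)\oplus(\mathcal B_t^t\ominus\mathcal B_{t-1}^t).
\]
The first summand is $\mathcal F_{t-1}$-measurable and has dimension at most $t+1$. The second consists of linear combinations of derivatives of $\Phi$. Summing the projections of $g$ over $t$ gives random vectors $A\in\mathcal H$ and $w_1,\dots,w_N\in\R^d$ with
\[
\Pi_Ng=A+\sum_{t=1}^N\partial_{w_t}\Phi(\sigma_t),\qquad \E|A|^2\le\sum_{t=1}^N(t+1)\le2N^2 .
\]
Let $y=X/|X|$. The vectors $y^{\otimes p}$, $p\in\D$, are $\mathcal F_N$-measurable and orthonormal in $\mathcal H$. Therefore $\zeta'_p=\langle A+g-\Pi_Ng,y^{\otimes p}\rangle$ satisfies $\E|\zeta'|^2\le2N^2+|\D|$, and
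\[
H_p(y)=\beta_p\,p\sum_{t=1}^N\langle w_t,y\rangle\langle\sigma_t,y\rangle^{p-1}+\zeta'_p .
\]
Terms with $\langle\sigma_t,y\rangle=0$ vanish. For the others, $\langle\sigma_t,y\rangle^p=e^{-r_tp}$ with $r_t=-\log|\langle\sigma_t,y\rangle|\ge0$, since $p$ is even. Writing $\chi_X=\chi(|X|/\sqrt d)$, we obtain the claim with $c_t=-\chi_X\langle w_t,y\rangle/\langle\sigma_t,y\rangle$ and $\zeta=\chi_X\zeta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Choice of parameters.} Let $Q=N^{C_1}$, where $C_1$ is a sufficiently large universal constant. By Lemma~\ref{lem:degrees}, we may assume that $2N^2+|\D|\le Q$, that $\max\D\le Qe^T$, and that the lower bound in that lemma is at least $e^{-\theta T}/Q$. By Lemma~\ref{lem:deriv} and Markov's inequality, we may also assume that with probability at least $4/5$,
\begin{align}\label{eq:good}
\sup_x\|\nabla^mf_p(x)\|\le Q\sqrt d\,(p/d)^{m/2}\qquad\text{for all }p\in\D,\ 0\le m\le3 .
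\end{align}
We prove the theorem with $C=6C_1$, so that its hypothesis reads $L\sqrt d\ge Q^6e^{\theta T}$. In particular, $d\ge Q^{12}$ and $d\ge\max\D$. Set
\[
\beta=L\sqrt d/Q^3,\qquad \Delta=\beta e^{-\theta T}/Q\ge Q^2 .
\]
Under \eqref{eq:good}, the function $f=\sum_p\beta_pf_p$ satisfies
\begin{align}\label{eq:fbounds}
|f|\le d/Q,\qquad \|\nabla^2f\|\le L/Q,\qquad \|\nabla^3f\|\le L/Q .
\end{align}
Thus $G_g\in\mathcal U(L,d)$, and the bound on its third derivative holds. We distinguish the output from the target by the function
\[
\Psi_g(x)=\max_{p\in\D}p^{1-\theta}|f_p(x)+\beta_p| .
\]
Lemmas~\ref{lem:degrees} and~\ref{lem:output} give
\begin{align}\label{eq:PsiX}
\Psi_g(X)\ge\beta\max_{p\in\D}p^{-\theta}|F(p)|-|\zeta|\ge\Delta-|\zeta| .
\end{align}

\emph{The target.} Let $\rmd\sigma$ denote the uniform probability measure on $S^{d-1}$, and let $S=\sum_p\beta_p^2\le\beta^2\le d/Q^6$. Put
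\[
\mathcal Z=\int e^{-H(\sigma)-S/2}\,\rmd\sigma,\qquad
\mathcal Y=\int\sum_{p\in\D}(H_p(\sigma)+\beta_p)^2\,e^{-H(\sigma)-S/2}\,\rmd\sigma .
\]
For fixed $\sigma$, the variables $H_p(\sigma)$ are independent and standard normal. The weight $e^{-H(\sigma)-S/2}$ shifts their means to $-\beta_p$. Hence $\E\mathcal Z=1$ and $\E\mathcal Y=|\D|\le Q$. The even moments of $\sqrt d\langle\sigma,\sigma'\rangle$ are at most those of a standard normal variable, so
\[
\E\mathcal Z^2=\iint e^{\sum_p\beta_p^2\langle\sigma,\sigma'\rangle^p}\rmd\sigma\,\rmd\sigma'
\le\iint e^{S\langle\sigma,\sigma'\rangle^2}\rmd\sigma\,\rmd\sigma'\le\Big(1-\frac{2S}d\Big)^{-1/2}\le1+\frac2{Q^6}.
\]
By the inequalities of Chebyshev and Markov, each of the four conditions
\[
\eqref{eq:good},\qquad \mathcal Z\ge1/2,\qquad \mathcal Y\le5Q,\qquad \E[|\zeta|^2\mid g]\le5Q
\]
fails with probability at most $1/5$. We fix $g$ satisfying all four and write $G=G_g$.

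Let $\mathcal R=\{x:1/2\le|x|/\sqrt d\le2\}$. The measure $\mathcal N(0,(1+L/2)^{-1}I_d)$ gives mass at most $2e^{-cd}$ to the complement of $\mathcal R$. By \eqref{eq:fbounds}, the density of $\mu_G$ with respect to it is at most $e^{2d/Q}\le e^{cd/2}$. Under $\mu_G$ conditioned on $\mathcal R$, the direction $x/|x|$ has density $e^{-H-S/2}/\mathcal Z$, and $f_p(x)=H_p(x/|x|)$. Together with \eqref{eq:PsiX}, this yields
\begin{align*}
\mu_G(\Psi_g>\Delta/3)\le\frac{9\mathcal Y}{\mathcal Z\Delta^2}+2e^{-cd/2}\le\frac1{2N},\qquad
\nu_G(\Psi_g<2\Delta/3)\le\frac{45Q}{\Delta^2}\le\frac1{2N}.
\end{align*}

\emph{Conclusion.} It follows that $\TV(\nu_G,\mu_G)\ge1-1/N$, which for $\theta=1$ is part (ii). For $\theta=3/2$, the function $\Psi_g$ is $Q$-Lipschitz by \eqref{eq:good}. Under any coupling of $\nu_G$ and $\mu_G$, its two values differ by at least $\Delta/3$ with probability at least $1/2$. Hence
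\[
\W_1(\nu_G,\mu_G)\ge\frac\Delta{6Q}\ge Q^{-6}e^{-\pi\sqrt{3N}}L\sqrt d .\qedhere
\]
\end{proof}

\subsection{Proofs of the complexity results}\label{sec:proof_upper}

We use two standard facts. First, if $\mu$ is $1$-strongly log-concave, the inequalities of Talagrand and Pinsker and the logarithmic Sobolev inequality \cite{BaGeLe2014} give
\begin{align}\label{eq:LSI}
\max\big(\W_2(\nu,\mu)^2,\,4\,\TV(\nu,\mu)^2\big)\le2\,\KL(\nu\,|\,\mu)\le\int\Big|\nabla\log\frac{\rmd\nu}{\rmd\mu}\Big|^2\rmd\nu .
\end{align}
Second, if a weakly continuous curve $(\nu_s)$ of probability measures with finite second moments solves $\partial_s\nu_s+\mathrm{div}(v_s\nu_s)=0$, then by \cite[Theorem~8.3.1]{AmGiSa2008},
\begin{align}\label{eq:BB}
\W_2(\nu_0,\nu_1)\le\int_0^1\|v_s\|_{L^2(\nu_s)}\,\rmd s .
\end{align}

\begin{lemma}[Averaging]\label{lem:avg}
Let $Z\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_n)$ be independent. Let $R:\R^d\times\R^n\to\R^d$ be $L$-Lipschitz in each of its two arguments, with $L\le1/2$, and put $\bar R(z)=\E R(z,\xi)$. Then
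\[
\W_2\big(Z-R(Z,\xi),\,Z-\bar R(Z)\big)\le3L\big(\|R(Z,\xi)\|_2+L\sqrt d\big).
\]
\end{lemma}

\begin{proof}
Write $\rho=\|R(Z,\xi)\|_2$, $\tilde R=R-\bar R$, $R_s=\bar R+s\tilde R$ and $X_s=Z-R_s(Z,\xi)$ for $s\in[0,1]$. Then $R_s$ is $L$-Lipschitz in $z$, and $\|R_s(Z,\xi)\|_2\le\rho$. The laws of $X_s$ solve the continuity equation with $v_s(X_s)=-\E[\tilde R(Z,\xi)\mid X_s]$.

For fixed $\xi$, the map $z\mapsto z-R_s(z,\xi)$ is a bi-Lipschitz bijection. With $J=\nabla_zR_s(Z,\xi)$, a change of variables and Gaussian integration by parts give
\[
\E\,\KL\big(\Law(X_s\mid\xi)\,|\,\mathcal N(0,I_d)\big)
=\E\Big[\tfrac12|R_s(Z,\xi)|^2-\mathrm{tr}J-\log\det(I_d-J)\Big]\le\tfrac12\rho^2+L^2d .
\]
Here we used $|\mathrm{tr}J^k|\le L^kd$ in the series of the logarithm. The left-hand side is at least the mutual information of $\xi$ and $X_s$, which equals $\E\,\KL(\Law(\xi\mid X_s)\,|\,\mathcal N(0,I_n))$. Thus, by \eqref{eq:LSI},
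\[
\E\,\W_2\big(\Law(\xi\mid X_s),\mathcal N(0,I_n)\big)^2\le\rho^2+2L^2d .
\]
For each $x$, the function $\tilde R(x,\cdot)$ is $L$-Lipschitz and has Gaussian mean zero. Hence
\[
\big\|\E[\tilde R(X_s,\xi)\mid X_s]\big\|_2\le L\sqrt{\rho^2+2L^2d}.
\]
Moreover, $\|\tilde R(Z,\xi)-\tilde R(X_s,\xi)\|_2\le2L\rho$. Adding the two bounds and applying \eqref{eq:BB} proves the lemma.
\end{proof}

For $0<a\le1$, let $\mu_G^a$ be the law of $aX+\sqrt{1-a^2}Z'$, where $X\sim\mu_G$ and $Z'\sim\mathcal N(0,I_d)$ are independent. In the next lemma we do not assume that $\nabla G(0)=0$.

\begin{lemma}[Reduction to quadrature]\label{lem:first}
Let $G$ be convex with $L$-Lipschitz gradient, $L\le1/2$, and put $m_G=L\sqrt d+|\nabla G(0)|$. Let $(u_i,w_i)$ be a rule on $[0,a]$ with defect $\eta$. Let $Z,Y_1,\dots,Y_N$ be jointly Gaussian, each with law $\mathcal N(0,I_d)$, and with $\mathrm{Cov}(Y_i,Z)=u_iI_d$. Then
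\[
\W_2\Big(Z-\sum_iw_i\nabla G(Y_i),\,\mu_G^a\Big)\le\eta L\sqrt d+15Lm_G .
\]
\end{lemma}

\begin{proof}
Let $T_u\phi(z)=\E\phi(uz+\sqrt{1-u^2}Z')$ be the Mehler operator. We can write $Y_i=u_iZ+A_i\xi$, where $\xi$ is a standard Gaussian vector independent of $Z$ and $\|A_i\|\le1$. Since $\sum_iw_i\le1$ and $\|\nabla G(Y_i)\|_2\le m_G$, Lemma~\ref{lem:avg} gives
\begin{align}\label{eq:one}
\W_2\Big(Z-\sum_iw_i\nabla G(Y_i),\,Z-\sum_iw_iT_{u_i}\nabla G(Z)\Big)\le6Lm_G .
\end{align}

Expand $\nabla G=\sum_{n\ge0}\phi_n$ into Hermite components of degree $n$. Then $T_u\phi_n=u^n\phi_n$ and $\sum_nn\|\phi_n(Z)\|_2^2=\E\|\nabla^2G(Z)\|_{\mathrm{HS}}^2\le L^2d$. The rule is exact for constants, so \eqref{eq:defect} and orthogonality yield
\begin{align}\label{eq:two}
\Big\|\sum_iw_iT_{u_i}\nabla G(Z)-\int_0^aT_u\nabla G(Z)\,\rmd u\Big\|_2\le\eta L\sqrt d .
\end{align}

It remains to compare with the target. By \eqref{eq:LSI}, there is a coupling of $q_0\sim\mu_G$ and $\xi_0\sim\mathcal N(0,I_d)$ with $\|q_0-\xi_0\|_2\le m_G$. In particular, $\|\nabla G(q_0)\|_2\le2m_G$. Let $v$ and $Z'$ be standard Gaussian vectors, independent of each other and of this pair. The Hamiltonian trajectory
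\[
q_t=q_0\cos t+v\sin t-\int_0^t\sin(t-s)\nabla G(q_s)\,\rmd s
\]
has law $\mu_G$ at every time. Hence $Y(t)=\xi_0\cos t+v\sin t$ satisfies $\|q_t-Y(t)\|_2\le3m_G$ for $t\le\pi/2$. Put $\hat Z=av+\sqrt{1-a^2}Z'$. The vector $aq_{\pi/2}+\sqrt{1-a^2}Z'$ has law $\mu_G^a$, and it is within $3Lm_G$ in $L^2$ of
\[
\hat Z-\int_0^{\pi/2}a\cos(s)\,\nabla G(Y(s))\,\rmd s .
\]
Each $Y(s)$ is standard Gaussian, with $\mathrm{Cov}(Y(s),\hat Z)=a\sin(s)I_d$. We apply Lemma~\ref{lem:avg} as in \eqref{eq:one}, now with $\xi=(\xi_0,\sqrt{1-a^2}v-aZ')$, and substitute $u=a\sin s$. This gives
\[
\W_2\Big(Z-\int_0^aT_u\nabla G(Z)\,\rmd u,\,\mu_G^a\Big)\le9Lm_G .
\]
Together with \eqref{eq:one} and \eqref{eq:two}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run \eqref{eq:scheme} a second time with the same randomness and without kicks. Denote the positions of this run by $Y_1,\dots,Y_N$ and $Y_{N+1}=Z$, where $Y_1=\mathbf X_0$. They are values of the stationary harmonic dynamics. Hence they are jointly Gaussian with standard marginals, and $\mathrm{Cov}(Y_i,Z)=\mathsf c(\tau_i)I_d=u_iI_d$. By linearity of $\mathcal G$,
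\[
\mathbf X_{i-1}=Y_i-\sum_{j<i}w_j\frac{\mathsf s(\tau_j-\tau_i)}{\mathsf s(\tau_j)}\nabla G(\mathbf X_{j-1}),\qquad
\mathbf X_N=Z-\sum_{j=1}^Nw_j\nabla G(\mathbf X_{j-1}).
\]
The function $\mathsf s$ increases on $[0,t_*/2]$ and decreases on $[t_*/2,t_*]$, with $\mathsf s(t_*/2)/\mathsf s(t_*)=e^{t_*/4}<2$. So the ratios above lie in $[0,2]$. Since $|\nabla G(x)|\le L|x|$ and $\sum_jw_j=1$, the discrete Gr\"onwall inequality gives $\|\mathbf X_{i-1}\|_2\le e^{2L}\sqrt d\le3\sqrt d$. Consequently $\|\mathbf X_{i-1}-Y_i\|_2\le6L\sqrt d$, and
\[
\Big\|\mathbf X_N-Z+\sum_jw_j\nabla G(Y_j)\Big\|_2\le6L^2\sqrt d .
\]
Lemma~\ref{lem:first} with $a=1$ and Proposition~\ref{prop:rule}(i) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We condition repeatedly on noisy observations of the sample, as in stochastic localization \cite{El2013} and the proximal sampler \cite{LeShTi2021}. Put
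\[
m=\sqrt\Lambda,\qquad \ell=m+3,\qquad a=\tanh(\ell/2),\qquad r=\sqrt{1-a^4},\qquad J=\lceil m\rceil+1 .
\]
Then $1-a^2\ge e^{-\ell}$ and $r^2\le8e^{-\ell}\le e^{-m}$.

\emph{An exact decomposition.} Let $X^{(0)}\sim\mu_G$ and $G_0=G$. With independent standard Gaussian vectors $Z_j$, define
\[
y_j=a^2X^{(j)}+rZ_j,\qquad X^{(j+1)}=rX^{(j)}-a^2Z_j,\qquad G_{j+1}(x)=G_j(a^2y_j+rx).
\]
The change of variables from $(X^{(j)},Z_j)$ to $(y_j,X^{(j+1)})$ is orthogonal, and $X^{(j)}=a^2y_j+rX^{(j+1)}$. By induction, given $y_0,\dots,y_{j-1}$, the vector $X^{(j)}$ has law $\mu_{G_j}$ and $y_j$ has law $\mu_{G_j}^{a^2}$.

We have $G_j(x)=G(z_j+r^jx)$, where $z_j=X^{(0)}-r^jX^{(j)}$ is a fixed linear function of $y_0,\dots,y_{j-1}$. Thus $\nabla G_j$ can be evaluated with one query and is $L_j$-Lipschitz, where $L_j=r^{2j}L$ and $L_j\sqrt d\le e^{\Lambda-jm}$. Integration by parts and $\langle x,\nabla G(x)\rangle\ge0$ give $\E|X^{(0)}|^2\le d$. Hence $\E|X^{(j)}|^2\le d$ for all $j$, and
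\begin{align}\label{eq:moment}
\E|\nabla G_j(0)|\le L\,\E|z_j|\le2L\sqrt d,\qquad \E\,m_{G_j}\le3L\sqrt d .
\end{align}

\emph{The sampler.} We approximate the conditional laws of $y_0,\dots,y_{J-1},X^{(J)}$ in turn and return $z_J+r^JX^{(J)}$. At level $j<J$, take the rule of Proposition~\ref{prop:rule}(ii) with $\lambda_j=\Lambda-jm+4m\ge2$, and apply Lemma~\ref{lem:first} to $G_j$. This produces a vector $\hat y$ with
\[
\W_2(\hat y,\mu_{G_j}^a)\le\Lambda^Ce^{-4m}+15L_jm_{G_j}.
\]
We use $a\hat y+\sqrt{1-a^2}Z'$, with fresh Gaussian noise $Z'$, in place of $y_j$. The same operation maps $\mu_{G_j}^a$ to $\mu_{G_j}^{a^2}$. Since $\TV(\mathcal N(x,s^2I_d),\mathcal N(x',s^2I_d))\le|x-x'|/s$, the total variation error at this level is at most $e^{\ell/2}\W_2(\hat y,\mu_{G_j}^a)$.

At level $J$, we replace $\mu_{G_J}$ by $\mathcal N(-\nabla G_J(0),I_d)$. By \eqref{eq:LSI}, the total variation error is at most $L_J(\sqrt d+|\nabla G_J(0)|)$.

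Couple the two procedures until they first disagree. The total error is at most the sum of the conditional errors, averaged under the exact procedure. By \eqref{eq:moment}, this sum is at most
\[
e^{\ell/2}\sum_{j<J}\big(\Lambda^Ce^{-4m}+45r^{2j}L^2\sqrt d\big)+e^{-m}+2L^2\sqrt d\le Ce^{-m}+Ce^{m/2}L^2\sqrt d .
\]
Finally, $\sum_{j<J}\lambda_j=m^3/2+\mathcal O(m^2)$. The number of queries is therefore at most
\[
1+\sum_{j<J}\Big(\frac{\lambda_j(\ell+2\log\lambda_j)}{\pi^2}+2\Big)\le\frac{m^4}{2\pi^2}+Cm^3\log m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
For (i), let $C'$ be a large constant and put
\[
N_+=\Big\lceil\frac{(\Lambda+C'\log\Lambda)^2}{3\pi^2}\Big\rceil,\qquad
N_-=\Big\lfloor\frac{(\Lambda-C'\log\Lambda)_+^2}{3\pi^2}\Big\rfloor .
\]
For $N=N_+$, both terms in Theorem~\ref{thm:upper} are at most $\varepsilon/2$. If $N_-<2$, the lower estimate is trivial. Otherwise $N_-^Ce^{\pi\sqrt{3N_-}}<e^\Lambda\le L\sqrt d$. So Theorem~\ref{thm:lower}(i) applies with $N=N_-$ and gives an error larger than $\varepsilon$.

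For (ii), put $\Lambda=\log(L\sqrt d)=(1/2-\alpha)\log d$. Let $0<\alpha<1/2$ and let $d$ be large. As above, $N_-$ queries leave a Wasserstein error larger than one. By Theorem~\ref{thm:lower}(ii), $\lfloor(\Lambda-C'\log\Lambda)^2/(2\pi^2)\rfloor$ queries leave a total variation error that tends to one. This proves the lower bounds. If $\alpha>1/4$, then $e^{\sqrt\Lambda/2}L^2\sqrt d\to0$. Hence the errors in Theorem~\ref{thm:upper} with $N=N_+$ and in Theorem~\ref{thm:tv} tend to zero.
\end{proof}

\section{Discussion}

The lower and upper bounds meet because they involve the same numbers. In Lemma~\ref{lem:output}, the exponentials are powers of the overlaps between the queries and the output. In the graded splitting, the corresponding correlations are the nodes $u_i$. An arbitrary sampler may select the overlaps adaptively, but it still has only $N$ of them. The two distances differ because the test function of degree $p$ has Lipschitz constant about $\sqrt p$. This changes the weight $p^{-1}$ in Lemma~\ref{lem:degrees} to $p^{-3/2}$.

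The graded splitting produces one approximate sample of the position from a Gaussian start. We make no claim about its velocity. At fixed accuracy, our bounds do not match for $\alpha\le1/4$, where the term $L^2\sqrt d$ no longer tends to zero. Some restriction on $L$ is necessary, since at $L=1$ the complexity exceeds every power of $\log d$ \cite{ZhSu2026}. Determining the complexity for $0<\alpha\le1/4$ is left open.

\appendix

\section{Construction of the quadrature rules}\label{app:rule}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
For real numbers $t_0,\dots,t_{M-1}$, put $a_j=\tanh(t_j/2)$ and
\[
q(u)=\prod_j(1-a_ju),\qquad B(u)=\prod_j\frac{u-a_j}{1-a_ju}.
\]
Take the Gauss rule with $M+1$ nodes for the measure $q^{-2}\rmd u$ on $[0,a]$, and multiply its weights by $q(u_i)^2$. The result has positive weights and is exact for $\rmd u$ on
\[
\mathcal V=\{P/q^2:P\text{ a polynomial},\ \deg P\le2M+1\}.
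\]
Since $1\in\mathcal V$, it is a rule on $[0,a]$.

Write $u^n=1-(1-u)S_n(u)$, where $S_n=1+u+\dots+u^{n-1}$ has norm $\sqrt n$ in the Hardy space $H^2$ of the unit disc. The orthogonal complement of $B^2H^2$ is $\{P/q^2:\deg P\le2M-1\}$. Hence $S_n=P_n/q^2+B^2k_n$ with $\deg P_n\le2M-1$ and $\|k_n\|_{H^2}\le\sqrt n$. In particular, $|k_n(u)|\le\sqrt{n/(1-u)}$ on $[0,1)$. So $u^n$ differs from an element of $\mathcal V$ by at most $\sqrt n\sqrt{1-u}\,B(u)^2$. By positivity and exactness of the rule,
\begin{align}\label{eq:majorant}
\eta\le2\int_0^a\omega(u)\,\rmd u\qquad\text{whenever }\omega\in\mathcal V\text{ and }\sqrt{1-u}\,B(u)^2\le\omega(u)\text{ on }[0,a].
\end{align}

Substitute $u=\tanh(t/2)$ with $t\ge0$. Then $e^{-t}\le1-u\le2e^{-t}$ and
\begin{align}\label{eq:phi}
B(u)^2=\exp\Big(-\sum_j\varphi(t-t_j)\Big),\qquad \varphi(t)=-\log\tanh^2\frac t2,\qquad \int_\R\varphi=\pi^2 .
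\end{align}
For $k\ge2$, let $\varphi_k(t)=\min(\varphi(t),\varphi(1/k))\mathbf 1_{\{|t|<\log k\}}$. This function is even and nonincreasing in $|t|$, with $\max\varphi_k\le C\log k$ and $\int\varphi_k\ge\pi^2-C/k$. The sum of a nonnegative unimodal function over the integers is at least its integral minus its maximum, because its superlevel sets are intervals.

(i) Let $M=N-1$, $b=2\pi/\sqrt3$, $T=b\sqrt M-\log N>0$ and $t_j=T-b\sqrt j$. For $0\le t\le T$, put $y=T-t$. Since $\varphi_N(b\sqrt j-y)=0$ for $j\ge M$,
\begin{align*}
\sum_{j<M}\varphi(t-t_j)\ge\sum_{j\ge0}\varphi_N(b\sqrt j-y)
&\ge\int_0^\infty\varphi_N(s-y)\frac{2s}{b^2}\,\rmd s-C\log N\\
&\ge\frac{2y}{b^2}\int_\R\varphi_N-C\log N\ge\frac32y-C\log N .
\end{align*}
For $t\ge T$ we use $B^2\le1$. In both cases, $\sqrt{1-u}\,B^2\le N^Ce^{-3T/2}e^{\min(t,T)}$. Moreover,
\[
\max(e^{-T},1-u)\le1-a_0u\le4e^{-\min(t,T)}.
\]
Thus \eqref{eq:majorant} applies with $\omega(u)=N^Ce^{-3T/2}/(1-a_0u)$. It gives $\eta\le N^C(1+T)e^{-3T/2}\le N^Ce^{-\pi\sqrt{3N}}$.

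(ii) Let the $t_j$ be the points of $(\pi^2/\lambda)\mathbb Z$ in $(-\log\lambda,\ell+\log\lambda)$. There are at most $\lambda(\ell+2\log\lambda)/\pi^2+1$ of them. For $0\le t\le\ell$,
\[
\sum_j\varphi(t-t_j)\ge\frac\lambda{\pi^2}\int_\R\varphi_\lambda-\max\varphi_\lambda\ge\lambda-C\log\lambda .
\]
So \eqref{eq:majorant} applies with the constant $\omega=\lambda^Ce^{-\lambda}$.
\end{proof}

\section{Lower bound for exponential sums}\label{app:degrees}

\begin{proof}[Proof of Lemma~\ref{lem:degrees}]
Recall that $T=\pi\sqrt{2N/\theta}$. Put
\[
\delta=e^{-T}/N,\qquad A=2\delta^{-1}\log(1/\delta),\qquad R=3e^T+2NA\le N^Ce^T .
\]
Then $e^{-A\delta}=\delta^2\le1/(2N)$ and $A\delta^2\le1$.

\emph{Step 1: a bound on an interval.} We show that every function \eqref{eq:F} satisfies
\begin{align}\label{eq:interval}
\max_{1\le\lambda\le R}\lambda^{-\theta}|F(\lambda)|\ge N^{-C}e^{-\theta T}.
\end{align}
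Let $\rho_t=r_t+\delta$ and $B=\prod_{t=1}^Nb_t$, where
\[
b_t(z)=\frac{z-r_t}{z+\rho_t}\big(1-e^{-A(z+\rho_t)}\big)=1-e^{-A(z+\rho_t)}-(r_t+\rho_t)\int_0^Ae^{-\lambda(z+\rho_t)}\,\rmd\lambda .
\]
Each $b_t$ is the Laplace transform of a finite signed measure on $[0,A]$. For real $y\ne0$, we have $|b_t(iy)|\le1+\delta^2$ and $|b_t'(iy)|\le2/|y|+1$. Hence
\begin{align}\label{eq:Bbounds}
|B(iy)|^2\le C,\qquad |(B^2)'(iy)|\le CN(1+1/|y|).
\end{align}
For $r\ge e^{-T}$, we have $r+\rho_t\le(1+1/N)(r+r_t)$, and so $B(r)^2\ge c\prod_t\big(\frac{r-r_t}{r+r_t}\big)^2$. At $r=e^{-\tau}$, the $t$-th factor equals $\tanh^2((\tau+\log r_t)/2)$, or $1$ if $r_t=0$. Jensen's inequality and the integral in \eqref{eq:phi} give
\[
\frac1T\int_0^Te^{-\theta\tau}B(e^{-\tau})^2\,\rmd\tau\ge c\exp\Big(-\frac{\theta T}2-\frac{\pi^2N}T\Big)=ce^{-\theta T}.
\]
Passing to a suitable subinterval of length one, we find $s\in[e^{-T},1]$ with
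\begin{align}\label{eq:scale}
\int_{s/e}^sB(r)^2\,\rmd r\ge s^{1-\theta}\int_{s/e}^sr^{\theta-1}B(r)^2\,\rmd r\ge cs^{1-\theta}e^{-\theta T}.
\end{align}

The function $\psi(z)=e^{-z}(1-e^{-z})^2/z$ is the Laplace transform of $\mathbf 1_{[1,2]}-\mathbf 1_{[2,3]}$. Therefore $\phi(z)=\psi(z/s)B(z)^2$ is the Laplace transform of a bounded real function $k$ supported in $[1/s,R]$. We have $\phi(r_t)=0$ for all $t$, $\phi\ge0$ on $(0,\infty)$, and $\psi\ge c$ on $[1/e,1]$. By \eqref{eq:scale},
\begin{align}\label{eq:pairing}
\int\frac{F(\lambda)}\lambda k(\lambda)\,\rmd\lambda=\int\frac{k(\lambda)}\lambda\,\rmd\lambda=\int_0^\infty\phi(r)\,\rmd r\ge cs^{1-\theta}e^{-\theta T}.
\end{align}
On the imaginary axis, $|\psi(iy)|\le\min(|y|,4/|y|)$ and $|\psi'(iy)|\le C\min(1,1/|y|)$. With \eqref{eq:Bbounds} and $s\le1$, this yields $|\phi'(iy)|\le CN\min(1/s,1/|y|)$. By Plancherel's theorem, $\int\lambda^2k^2\,\rmd\lambda\le CN^2/s$. Since $\theta\le3/2$, the Cauchy--Schwarz inequality gives
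\[
\int\lambda^{\theta-1}|k(\lambda)|\,\rmd\lambda\le\frac{CN}{\sqrt s}\Big(\int_{1/s}^R\lambda^{2\theta-4}\,\rmd\lambda\Big)^{1/2}\le CNs^{1-\theta}\sqrt{\log R}.
\]
Comparing with \eqref{eq:pairing} proves \eqref{eq:interval}.

\emph{Step 2: passage to few integers.} We use a linear recurrence along an arithmetic progression, a device known from sparse Fourier interpolation \cite{ChKaPrSo2016}. Let $n=2N+1$, $M=12n^3$ and
\[
\D=\{2^jm:j,m\in\mathbb Z,\ j\ge1,\ M\le m<2M\}\cap[2M,6MR].
\]
This set satisfies the stated size bounds. Any subinterval of $[2M,\lambda]$ without a point of $\D$ has length at most $\lambda/M$, for $\lambda\le6MR$.

The function $F(4M\,\cdot)$ is again of the form \eqref{eq:F}. By \eqref{eq:interval}, there is a real number $p_*\in[4M,4MR]$ with
\begin{align}\label{eq:pstar}
p_*^{-\theta}|F(p_*)|\ge N^{-C}e^{-\theta T}.
\end{align}
Let $I=[p_*/2,3p_*/2]$, $m_*=\max_{\D\cap I}|F|$ and $E=\{\lambda\in I:|F(\lambda)|>m_*\}$. The derivative $F'$ is a sum of $N$ real exponentials with affine coefficients. By Rolle's theorem, it either vanishes identically or has at most $2N-1$ real zeros. Hence $E$ is a union of at most $4N$ intervals. None of them meets $\D$, so $|E|\le6Np_*/M$.

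The set of $\tau$ such that $p_*+j\tau\in E$ for some $0<|j|\le n$ has measure at most $2n|E|<p_*/(2n)$. Choose $\tau\in(0,p_*/(2n)]$ outside this set. Then $|F(p_*+j\tau)|\le m_*$ for $0<|j|\le n$. Write
\[
(z-1)\prod_{t=1}^N(z-e^{-r_t\tau})^2=\sum_{j=0}^nq_jz^j .
\]
Then $\sum_jq_jF(\lambda+j\tau)=0$ for all $\lambda$. Let $j_0$ maximize $|q_j|$, and take $\lambda=p_*-j_0\tau$. This gives $|F(p_*)|\le nm_*$. Together with \eqref{eq:pstar}, it shows that some $p\in\D\cap I$ satisfies $p^{-\theta}|F(p)|\ge N^{-C}e^{-\theta T}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AmGiSa2008}
{\sc L.~Ambrosio, N.~Gigli, and G.~Savar\'e}, {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}, second ed., Birkh\"auser, 2008.

\bibitem{An1980}
{\sc J.-E. Andersson}, {\em Optimal quadrature of $H^p$ functions}, Math. Z., 172 (1980), pp.~55--62.

\bibitem{BaGeLe2014}
{\sc D.~Bakry, I.~Gentil, and M.~Ledoux}, {\em Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

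\bibitem{Bol2014}
{\sc E.~Bolthausen}, {\em An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys., 325 (2014), pp.~333--366.

\bibitem{Bo2026}
{\sc N.~Bou-Rabee}, {\em Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics}, arXiv:2608.25279 (2026).

\bibitem{BrHa2005}
{\sc D.~Braess and W.~Hackbusch}, {\em Approximation of $1/x$ by exponential sums in $[1,\infty)$}, IMA J. Numer. Anal., 25 (2005), pp.~685--697.

\bibitem{CeMoWu2020}
{\sc M.~Celentano, A.~Montanari, and Y.~Wu}, {\em The estimation error of general first order methods}, in Conference on Learning Theory, 2020.

\bibitem{ChChLuZh2026}
{\sc F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang}, {\em Sharp dimensional analysis of midpoint methods for Langevin sampling}, arXiv:2610.06308 (2026).

\bibitem{ChKaPrSo2016}
{\sc X.~Chen, D.~M. Kane, E.~Price, and Z.~Song}, {\em Fourier-sparse interpolation without a frequency gap}, in IEEE Symposium on Foundations of Computer Science, 2016.

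\bibitem{ChDiLiLuNa2023}
{\sc S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan}, {\em Query lower bounds for log-concave sampling}, arXiv:2304.02599 (2023).

\bibitem{ElMoSe2022}
{\sc A.~El~Alaoui, A.~Montanari, and M.~Sellke}, {\em Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization}, in IEEE Symposium on Foundations of Computer Science, 2022.

\bibitem{El2013}
{\sc R.~Eldan}, {\em Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal., 23 (2013), pp.~532--569.

\bibitem{Ga1979}
{\sc T.~Ganelius}, {\em Rational approximation to $x^\alpha$ on $[0,1]$}, Anal. Math., 5 (1979), pp.~19--33.

\bibitem{Gau1993}
{\sc W.~Gautschi}, {\em Gauss-type quadrature rules for rational functions}, in Numerical Integration IV, Birkh\"auser, 1993, pp.~111--130.

\bibitem{LaRo2001}
{\sc J.~Laskar and P.~Robutel}, {\em High order symplectic integrators for perturbed Hamiltonian systems}, Celestial Mech. Dynam. Astronom., 80 (2001), pp.~39--62.

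\bibitem{LeShTi2021}
{\sc Y.~T. Lee, R.~Shen, and K.~Tian}, {\em Structured logconcave sampling with a restricted Gaussian oracle}, in Conference on Learning Theory, 2021.

\bibitem{Mc1995}
{\sc R.~I. McLachlan}, {\em Composition methods in the presence of small parameters}, BIT, 35 (1995), pp.~258--268.

\bibitem{Ne1979}
{\sc D.~J. Newman}, {\em Quadrature formulae for $H^p$ functions}, Math. Z., 166 (1979), pp.~111--115.

\bibitem{Op2026}
{\sc OpenAI}, {\em Subpolynomial query complexity for well-conditioned log-concave sampling}, preprint, github.com/openai/math (2026).

\bibitem{PaWh2026}
{\sc D.~Paulin and P.~A. Whalley}, {\em Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities}, arXiv:2604.24632 (2026).

\bibitem{PeWh2026}
{\sc F.~Pedrotti and P.~A. Whalley}, {\em Wasserstein mixing time of the unadjusted Langevin algorithm}, arXiv:2608.02430 (2026).

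\bibitem{Sc2026}
{\sc K.~Schuh}, {\em Convergence and non-asymptotic error analysis for kinetic Langevin samplers using the exact harmonic Langevin integrator}, arXiv:2605.24070 (2026).

\bibitem{Se2026}
{\em The serial sampling exponent under functional inequalities}, arXiv:2612.37448 (2026).

\bibitem{ZhSu2026}
{\sc H.~Zhou and T.~Suzuki}, {\em Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities}, arXiv:2611.05813 (2026).

\end{thebibliography}
\end{document}
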